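\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\val}{\operatorname{val}}

\title{Approximate Pareto Frontiers in Stochastic Multi-Objective
Optimization via One Hash per Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic multi-objective optimization (SMOO), a decision is judged by
several objectives, each a sum over exponentially many scenarios. Evaluating
even one objective is \#P-hard. Li, Jiang and Xue proved that a SAT oracle
nevertheless suffices to find a $\gamma$-approximate Pareto frontier with
probability $1-\delta$, for every $\gamma>1$. We give a short proof of this
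theorem through a simpler algorithm. We raise each objective to a high power
and hash its solution set once. The power supplies both accuracy and
confidence, so the proof needs no majority vote, no Chernoff bound and no
intermediate probabilistic oracle. Its probabilistic part consists of Markov's
inequality, Chebyshev's inequality and one union bound. We obtain all of their
approximation guarantees, with better constants, no additional queries, and
fewer copies of the objectives in each query.
\end{abstract}

\section{Introduction}

A planner who faces uncertainty often has several expected values to maximize
at once, such as the reliability of a road network in summer and in winter.
The available compromises form the \emph{Pareto frontier}. Since the frontier
may be exponentially large, one asks for a \emph{$\gamma$-approximate} frontier:
a short list of decisions such that every decision is matched, up to a factor
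$\gamma$ in all objectives, by one on the list. Papadimitriou and
Yannakakis~\cite{PY} obtain such a list by asking one feasibility question at
each point of a geometric grid. In stochastic multi-objective optimization
(SMOO) the objectives are model counts, so these questions cannot be handed
directly to a SAT solver.

Li, Jiang and Xue~\cite{LJX} overcame this obstacle with their algorithm
XOR-SMOO. Suppose there are $n$ decision bits and $k$ objectives, each summing
weights of ratio at most $U$ over at most $|Y|$ latent bits. Their main theorem
\cite[Theorem~9, Corollary~10 and Section~5.4]{LJX} says that a
$\gamma$-approximate frontier can be found with probability $1-\delta$ using
\begin{equation}\label{eq:queries}
O\Bigl(\Bigl(\frac{|Y|+\log U+\log\frac1{\gamma-1}}{\gamma-1}\Bigr)^{k}\Bigr)
\end{equation}
SAT queries, where $\gamma$ is near $1$ and the constant may depend on $k$.
For fixed $\gamma$, a query contains
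$O(n+\log\frac1\delta+k\log(|Y|+\log U))$ copies of the encoding of each
objective.

Their proof amplifies twice. To gain confidence, it takes a majority vote over
independently hashed formulas, as in earlier work on marginal
MAP~\cite{XLEGS} and satisfiability modulo counting~\cite{SMC}. The vote
implements a probabilistic oracle with three regimes, whose errors are then
tracked over the grid. To gain accuracy, the whole construction is run on a
power of the objectives.

This paper shows that \textbf{the power alone does both jobs}. Suppose a model
count lies a factor $\rho$ above or below a threshold. After both are raised to
the power $t$, the gap is $\rho^t$. A single hashing test across this gap errs
with probability at most $\rho^{-t}$. When $t$ is about
$(n+\log\frac k\delta)/\log\rho$, this is small enough for a union bound over
all decisions. One hash per objective then gives every decision an accurate
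integer \emph{score}, and ``the score is at least $l$'' is an ordinary SAT
condition. The scores are fixed before any query is asked, so the rest of the
argument is deterministic.

The ingredients are classical. Counting by hashing, and sharpening the count by
taking powers, go back to Sipser~\cite{Sipser} and
Stockmeyer~\cite{Stockmeyer}. Widening a gap by a Cartesian power is also
customary in the set-size protocol of Goldwasser and Sipser~\cite{GS}. Nested
XOR constraints are due to Valiant and Vazirani~\cite{VV}, and our score is a
coarse form of the distinct-elements statistic of~\cite{FM,AMS}. The closest
precedent for our use of the power is the Max\#SAT algorithm of Fremont, Rabe
and Seshia~\cite{FRS}. For a single objective, they take a power large enough
to outweigh the $2^n$ competing decisions and then call an almost-uniform
sampler. We take the grid from~\cite{PY} and the encoding of weights
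from~\cite{LJX}, which follows~\cite{EGSS,XLEGS}. Our contribution is to
combine these so that the voting and oracle layers of~\cite{LJX} disappear
without increasing the number of copies.

We treat unweighted objectives in Section~\ref{sec:unweighted} and weighted
ones in Section~\ref{sec:weighted}. The table compares the results for an
amplification factor $T$, with $b$ bits per weight and $d_i$ latent bits in
objective $i$.
\begin{center}\small
\begin{tabular}{lll}
\toprule
 & Li, Jiang and Xue~\cite{LJX} & This paper\\
\midrule
Approximation factor & $2^{5/T}+(U-1)2^{-b}$ & $2^{3/T}+(U-1)2^{-b}$\\
Number $Q$ of queries & $\prod_i(T(d_i+b)+1)$ & the same\\
Copies per objective and query & $O(T(n+\log(Q/\delta)))$
   & $T(n+\lceil\log(2k/\delta)\rceil)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}

Logarithms are to base $2$, and vectors are compared coordinatewise.

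\subsection{Multi-Objective Optimization}

Let $F=(F_1,\dots,F_k)$ map $\{0,1\}^n$ to $\mathbb R_{\ge0}^k$.

\begin{definition}[$\gamma$-Approximate Pareto Frontier~\cite{PY}]
A decision $x$ is \emph{Pareto optimal} if no $x'$ has $F(x')\ge F(x)$ and
$F(x')\ne F(x)$. A set of decisions is a \emph{$\gamma$-approximate Pareto
frontier} if, for each Pareto optimal $x$, it contains an $x'$ with
$F(x)\le\gamma F(x')$.
\end{definition}

Our proofs supply such an $x'$ for every decision $x$, optimal or not.

\subsection{Model Counting via Hashing}

A random map $h:\{0,1\}^N\to\{0,1\}^N$ is \emph{pairwise independent} if
$(h(u),h(u'))$ is uniformly distributed whenever $u\ne u'$. The usual example is
$h(u)=Au+w$ over $\mathbb F_2$, with $A$ and $w$ independent and uniform. Indeed,
$h(u)+h(u')=A(u+u')$ is uniform, and $h(u)$ is uniform given $A$. For this
family, requiring $h(u)$ to begin with $j$ zeros imposes $j$ XOR constraints.
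We need one standard fact.

\begin{lemma}[Hashing]\label{lem:hash}
Let $h$ be pairwise independent, let $S\subseteq\{0,1\}^N$ be nonempty, and let
$j\in\{0,\dots,N\}$. Let $Z$ count the $u\in S$ for which $h(u)$ begins with $j$
zeros, and put $\mu=|S|2^{-j}$. Then $\Pr[Z>0]\le\mu$ and $\Pr[Z=0]\le1/\mu$.
\end{lemma}

\begin{proof}
Since $Z$ is a sum of pairwise independent indicators, $\mathbb EZ=\mu$ and
$\operatorname{Var}Z\le\mu$. Apply Markov's and Chebyshev's inequalities,
respectively.
\end{proof}

\section{SMOO Problem Formulation}\label{sec:problem}

We work in the setting of~\cite{LJX}. The objectives to be maximized over
$x\in\{0,1\}^n$ are
\[
F_i(x)=\sum_{y\in\{0,1\}^{d_i}}f_i(x,y),\qquad i=1,\dots,k,
\]
where $d_i\ge1$ and $|Y|=\max_i d_i$. There are two cases.
\begin{itemize}
\item \emph{Unweighted.} Each $f_i$ is Boolean and is given by a SAT encoding.
\item \emph{Weighted.} Each $f_i$ takes real values in a known interval
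$[L_i,U_i]$ with $0<L_i<U_i$. It is given by a SAT encoding of the comparison
between $f_i(x,y)$ and a threshold, namely~\eqref{eq:indicator} below. We write
$U=\max_iU_i/L_i$.
\end{itemize}
The SAT oracle returns an arbitrary satisfying assignment if one exists. As in
\cite[Sections~4.4 and~5.4]{LJX}, the \emph{size} of a query is the number of
copies it contains of each objective's encoding. Section~\ref{sec:wsize} also
gives a full gate count.

\section{Solving Unweighted SMOO Problems}\label{sec:unweighted}

Algorithm~\ref{alg:main} below returns pairs $(x',p)$, where $x'$ is a decision
and $p$ estimates its objective values. The following theorem covers both the
estimates and the decisions.

\begin{theorem}[Unweighted Frontier]\label{thm:unweighted}
Let $\delta\in(0,1)$ and let $T\ge1$ be an integer. With probability at least
$1-\delta$, the output $\mathcal F$ of Algorithm~\ref{alg:main} has both of the
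following properties.
\begin{enumerate}
\item[(a)] For every decision $x$, some $(x',p)\in\mathcal F$ satisfies
$F(x)\le2^{1/T}p$.
\item[(b)] Every $(x',p)\in\mathcal F$ satisfies $p\le2^{2/T}F(x')$.
\end{enumerate}
In particular, the returned decisions form a $2^{3/T}$-approximate Pareto
frontier.
\end{theorem}

For $T=1$ the three factors are $2$, $4$ and $8$. This already gives the factors
$2^\epsilon$, $2^\epsilon$ and $2^{2\epsilon-1}$, $\epsilon\ge3$, of
\cite[Theorems~4 and~5]{LJX}, because $x'$ in the bound~(b) may be replaced by a
Pareto optimal decision at least as good. We do not need the assumption made
there that the optimal counts are at least $2^\epsilon$.

The proof has three steps. We define the scores, show that they are all
accurate, and read off the frontier.

\subsection{Step 1: Replacing Model Counts by Scores}

Put
\[
c=n+\lceil\log(2k/\delta)\rceil .
\]
For objective $i$, let $u=(y^{(1)},\dots,y^{(cT)})\in\{0,1\}^{cTd_i}$ consist of
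$cT$ copies of the latent variables, and draw one pairwise independent hash
$h_i$ on $\{0,1\}^{cTd_i}$. For each \emph{level} $l=1,\dots,Td_i$, define
\[
\psi_{i,l}(x,u)=\bigwedge_{t=1}^{cT}f_i(x,y^{(t)})\ \wedge\
\bigl[\,h_i(u)\text{ begins with }c(l-1)\text{ zeros}\,\bigr],
\]
and let $\psi_{i,0}$ be the constant True. The \emph{score} $s_i(x)$ is the
highest level $l$ for which $\psi_{i,l}(x,\cdot)$ is satisfiable. Each level
implies the one below it, so
\begin{equation}\label{eq:nested}
\psi_{i,l}(x,\cdot)\text{ is satisfiable}\iff l\le s_i(x).
\end{equation}
Assign to the levels the increasing values $\val(0)=0$ and $\val(l)=2^{l/T}$ for
$l\ge1$. We write $s(x)=(s_1(x),\dots,s_k(x))$ and apply $\val$ coordinatewise.

\begin{algorithm}[ht]
\caption{\texttt{One-Hash}$(f_1,\dots,f_k,\delta,T)$}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $h_1,\dots,h_k$.
\For{each $\mathbf l=(l_1,\dots,l_k)\in\prod_i\{0,\dots,Td_i\}$}
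  \State Ask the oracle for $(x',u_1,\dots,u_k)$ satisfying
         $\bigwedge_i\psi_{i,l_i}(x',u_i)$.
  \State If it returns one, record the pair $(x',\val(\mathbf l))$.
\EndFor
\State \Return the recorded pairs $(x',p)$ whose $p$ is maximal among those
recorded.
\end{algorithmic}
\end{algorithm}

\subsection{Step 2: Showing That All Scores Are Accurate}

\begin{lemma}[Accuracy of Scores]\label{lem:score}
With probability at least $1-\delta$, every decision $x$ satisfies
\begin{equation}\label{eq:accurate}
2^{-1/T}F(x)\le\val(s(x))\le2^{2/T}F(x).
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ and a coordinate $i$. If $F_i(x)=0$, then $s_i(x)=0$ and all three terms
vanish. Otherwise $s_i(x)\ge1$, since level $1$ has no hash constraint. Put
$a=\lfloor T\log F_i(x)\rfloor\in\{0,\dots,Td_i\}$. Coordinate $i$
of~\eqref{eq:accurate} then holds whenever $a\le s_i(x)\le a+2$.

Exactly $F_i(x)^{cT}$ tuples $u$ satisfy all $cT$ copies of $f_i$. At a level
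$l\ge1$, Lemma~\ref{lem:hash} therefore applies with
\[
\mu=F_i(x)^{cT}\,2^{-c(l-1)}=2^{c\,(T\log F_i(x)-l+1)}.
\]
If $s_i(x)<a$, then level $a\ge1$ is unsatisfiable, although $\mu\ge2^c$ there.
If $s_i(x)>a+2$, then level $a+3$ exists and is satisfiable, although
$\mu<2^{-c}$ there. By Lemma~\ref{lem:hash}, each event has probability at most
$2^{-c}$. Summing over all $x$ and $i$ bounds the failure probability by
$2k\,2^{n-c}\le\delta$.
\end{proof}

\subsection{Step 3: Reading Off the Frontier}

\begin{proof}[Proof of Theorem~\ref{thm:unweighted}]
Fix hashes for which~\eqref{eq:accurate} holds for all decisions.

(a) By~\eqref{eq:nested}, the query at $\mathbf l=s(x)$ is satisfiable, so a
pair is recorded there. Hence some returned pair has
$p\ge\val(s(x))\ge2^{-1/T}F(x)$.

(b) If $(x',p)$ is recorded at $\mathbf l$, then $\mathbf l\le s(x')$
by~\eqref{eq:nested}. Hence $p\le\val(s(x'))\le2^{2/T}F(x')$.
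\end{proof}

\subsection{Sizes of the SAT Queries}\label{sec:size}

Algorithm~\ref{alg:main} makes $\prod_i(Td_i+1)$ queries. Each has at most $cT$
copies of each $f_i$, on at most $n+cT\sum_id_i$ decision and latent variables.
With the hash $Au+w$, the only other constraints are fewer than $cTd_i$ XORs for
objective $i$. For $T=1$ the size of a query is at most
$c=O(n+\log\frac k\delta)$.

\section{SMOO with Weighted Objectives}\label{sec:weighted}

For weighted objectives we run the same algorithm on the threshold encodings
$\hat f_i$ defined in~\eqref{eq:indicator}. We state the guarantee first for a
given budget and then for a given target.

\begin{theorem}[Frontier for a Given Budget]\label{thm:weighted}
Let $\delta\in(0,1)$, and let $T\ge1$ and $b\ge0$ be integers. With probability
at least $1-\delta$, the decisions returned by
\textup{\texttt{One-Hash}}$(\hat f_1,\dots,\hat f_k,\delta,T)$ form a
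$\bigl(2^{3/T}+(U-1)2^{-b}\bigr)$-approximate Pareto frontier for $F$.
\end{theorem}

The factor in \cite[Theorem~9]{LJX} is written $2^{5/T+\zeta(b)}$. By the
definition of $\zeta(b)$ there, it equals $2^{5/T}+(U-1)2^{-b}$.

\begin{corollary}[Frontier for a Given Factor]\label{cor:main}
Let $\gamma>1$ and $\delta\in(0,1)$. Choose integers $T\ge6/\log\gamma$ and
$b\ge0$ with $2^b\ge(U-1)/(\gamma-\sqrt\gamma)$. With probability at least
$1-\delta$, the returned decisions form a $\gamma$-approximate Pareto frontier.
\end{corollary}

\subsection{Step 1: Rounding the Weights}

Put $\Delta_i=(U_i-L_i)2^{-b}$. The threshold encoding of~\cite{LJX} is
\begin{equation}\label{eq:indicator}
\hat f_i(x,y,z)=\bigl[\,f_i(x,y)\ge L_i+z\Delta_i\,\bigr],
\qquad z\in\{1,\dots,2^b\},
\end{equation}
where $z$ is stored in $b$ further latent bits. Let
$\hat F_i(x)=\sum_{y,z}\hat f_i(x,y,z)$. For each $y$, exactly
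$\lfloor(f_i(x,y)-L_i)/\Delta_i\rfloor$ values of $z$ pass the test. Thus
$R_i(x)=2^{d_i}L_i+\Delta_i\hat F_i(x)$ is the sum of the weights after each has
been rounded down by less than $\Delta_i$, and
\begin{equation}\label{eq:round}
R_i(x)\le F_i(x)\le R_i(x)+2^{d_i}\Delta_i .
\end{equation}

\subsection{Step 2: Returning to the Original Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Let $\alpha=2^{3/T}$. By Theorem~\ref{thm:unweighted}, with probability at least
$1-\delta$ every $x$ has a returned $x'$ with $\hat F(x)\le\alpha\hat F(x')$.
Since $\alpha\ge1$, this gives $R_i(x)\le\alpha R_i(x')$ for all $i$.
By~\eqref{eq:round} and $F_i(x')\ge2^{d_i}L_i$,
\[
F_i(x)\le\alpha R_i(x')+2^{d_i}\Delta_i
\le\Bigl(\alpha+\frac{\Delta_i}{L_i}\Bigr)F_i(x')
\le\bigl(\alpha+(U-1)2^{-b}\bigr)F_i(x').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The factor in Theorem~\ref{thm:weighted} is at most
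$\sqrt\gamma+(\gamma-\sqrt\gamma)=\gamma$.
\end{proof}

\subsection{Sizes of the SAT Queries in the Weighted Case}\label{sec:wsize}

The counts of Section~\ref{sec:size} apply with $d_i+b$ in place of $d_i$. Take
the least $T$ and $b$ allowed by Corollary~\ref{cor:main}.

\paragraph{Number of queries.}
For $1<\gamma\le2$ we have $\log\gamma\ge\gamma-1$ and
$\gamma-\sqrt\gamma\ge(\gamma-1)/2$. Hence $T\le7/(\gamma-1)$ and
$b\le\log U+\log\frac1{\gamma-1}+2$. The number of queries is
\[
\prod_{i=1}^k\bigl(T(d_i+b)+1\bigr)\le
\Bigl(\frac{7\,(|Y|+\log U+\log\frac1{\gamma-1}+3)}{\gamma-1}\Bigr)^{k},
\]
which is~\eqref{eq:queries}. A larger $\gamma$ costs no more than $\gamma=2$.

\paragraph{Size of a query.}
A query has at most
\[
cT=\bigl(n+\lceil\log(2k/\delta)\rceil\bigr)\,\lceil6/\log\gamma\rceil
\]
copies of each $\hat f_i$. For fixed $\gamma$ this is
$O(n+\log\frac1\delta+\log k)$, within the bound of~\cite{LJX}. This completes
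the proof of the main theorem as stated in the introduction.

\paragraph{Counting gates.}
The size measure of~\cite{LJX} does not charge for the hash constraints. Under a
stricter count there is a difference: our XORs range over $cT$ copies of the
latent variables, whereas theirs range over $T$. If one wishes to count every
gate, a different hash family removes this overhead. Ishai, Kushilevitz,
Ostrovsky and Sahai~\cite[Theorem~3.3]{IKOS} construct, unconditionally, pairwise
independent maps $\{0,1\}^N\to\{0,1\}^N$ computed by circuits of size $O(N)$.
Our proof uses only pairwise independence, so it applies to these maps unchanged.
If each $\hat f_i$ has a circuit of size at most $\sigma$, inputs included, then
$N=cT(d_i+b)\le cT\sigma$. A query then has $O(cT\sigma)$ gates per objective,
hash included. No other statement in this paper uses that construction.

\section{Conclusion}

One hash of a high power of each objective assigns accurate scores to all
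decisions simultaneously. A SAT oracle can find the exact Pareto frontier of
these scores, and that frontier approximates the frontier of the SMOO problem.
This proves the guarantees of Li, Jiang and Xue from two moment bounds and one
union bound. We have not tested how the resulting queries compare with theirs on
practical solvers.

\end{document}
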